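\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newenvironment{pf}[1][Proof]{\par\noindent{\bf\em #1:}\ }{\hspace*{\fill}$\blacksquare$\par\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\normrank}{normrank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\zp}{zp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\title{\LARGE The zeros of the singular Hamiltonian system with indefinite weights: a splitting theorem and a sharp converse}
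\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the invariant zeros of the singular Hamiltonian system of a linear quadratic problem with arbitrary symmetric weights. Let $X$ be a symmetric matrix satisfying a rank condition that is weaker than the constrained generalized Riccati equation. We show that the zeros of the system whose output is given by the dissipation matrix of $X$, their opposites, and the points where the inertia of the Popov function jumps are all zeros of the Hamiltonian system, with multiplicities added. Conversely, for a reachable system, every real splitting of all the Hamiltonian zeros into three such groups is produced by a dissipation matrix of the least rank that the Popov function allows, once at most $\kappa_1+\dots+\kappa_\nu$ integrators are added at the input. Here $\kappa_1\ge\kappa_2\ge\dots$ are the controllability indices and $\nu$ is determined by the inertia of the Popov function. The bound is attained, by suitable weights, for every reachable pair with injective input matrix. For stabilizable systems we give a necessary and sufficient condition for the splitting with zeros in the closed left half-plane to be produced in this way.
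\end{abstract}

\section{Introduction}

This paper is concerned with the invariant zeros of the Hamiltonian system of a continuous-time linear quadratic (LQ) problem in which the input weight $R$ may be singular and the whole weighting matrix $\Pi$ may be indefinite. If $R$ is invertible and the algebraic Riccati equation has a symmetric solution, these zeros are the closed-loop eigenvalues and their opposites, see \cite{Willems,LR}.

For singular $R$ one may use the constrained generalized continuous algebraic Riccati equation (CGCARE) of \cite{IO}, whose role in impulse-free optimal control is explained in \cite{FN14}. Ntogramatzidis and Ferrante proved in \cite[Theorem 5]{NF} that, if $\Pi\ge0$ and $X$ solves the CGCARE, then the set of invariant zeros of the Hamiltonian system is
\begin{equation}\label{old}
\sigma(\Gamma_X)\cup\sigma(-\Gamma_X),
\end{equation}
where $\Gamma_X$ is the part of the closed-loop matrix that cannot be reached through $\ker R$. They also proved that the remaining part is the same for all solutions, and in \cite{FN18} they reduced the CGCARE to a standard Riccati equation. The existence of $X$ is a strong hypothesis, since for singular $R$ the CGCARE is generically unsolvable \cite{BQP}.

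Two other lines of work are close to ours. When the Popov function $\Phi$ is nonnegative on the imaginary axis, the Riccati equation can be replaced by the minimization of the rank of a positive semidefinite dissipation matrix \cite{Willems,Schumacher}. The resulting Lur'e equations are related to the deflating subspaces of the Hamiltonian pencil in \cite{Reis}; see \cite{SS} for the discrete time. When $\Phi$ is indefinite, the relevant results concern factorizations $W^\top(-s)JW(s)$ of polynomial matrices. The case of constant signature is treated in \cite{Yakubovich,GLR,KS,RZ}, and the least size of $J$ for nonconstant signature is found in \cite{RR}. However, a polynomial factor comes from a dissipation matrix of the given system only if its degrees are low enough, and there may be no such factor of least size.

We extend (\ref{old}) to arbitrary symmetric weights and prove a sharp converse. Let $\rho$ be the normal rank of $\Phi$, let $p$ and $q$ be the largest numbers of positive and of negative eigenvalues of $\Phi(i\omega)$, and let $z$ be the zero polynomial of the Hamiltonian system.

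First, with no assumption on $(A,B)$ or on the sign of $\Pi$, we prove that
\[
\chi_X(s)\,\chi_X(-s)\,\theta(s)\quad\text{divides}\quad z(s)
\]
for every $X$ in a class of \emph{admissible} matrices (Theorem~\ref{th1}). Here $\chi_X$ is the zero polynomial associated with the dissipation matrix of $X$, and $\theta$ records the jumps of the inertia of $\Phi(i\omega)$. Solutions of the CGCARE are admissible. For them $\theta=1$ and the quotient is constant, which gives (\ref{old}) with multiplicities and without positivity.

Second, if $(A,B)$ is reachable, every real factorization $z(s)=\pm\chi(s)\chi(-s)\theta(s)$ arises from a dissipation matrix of the least possible rank $p+q$, after at most
\[
\kappa_1+\dots+\kappa_\nu,\qquad \nu=\rho-\max\{p,q\},
\]
integrators have been added at the input (Theorem~\ref{th2}). The $\kappa_j$ are the controllability indices in decreasing order. Such factorizations always exist, and the integrators do not change $z$. Thus the zeros are completely accounted for, for every weight on a reachable system. The theorem also covers unreachable systems, under a condition that we show to be necessary and a coprimeness assumption on $\chi\theta$.

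Third, the bound cannot be lowered for any reachable pair with $B$ injective and any feasible values of $\rho,p,q$ (Theorem~\ref{th3}).

For $q=0$ no integrators are needed, and the existence statement reduces to the classical one for Lur'e equations. A factor of size $p+q$, with no bound on its degree, is provided by \cite{RR}. To our knowledge, what is new in the converse is that least rank and prescribed zeros are obtained together, for singular $\Phi$ of varying inertia, with an optimal bound on the number of added states.

\section{The LQ problem and the Popov function}

A \emph{Popov triple} $\Sigma=(A,B,\Pi)$ consists of a system $\dot x=Ax+Bu$, with $x\in\real^n$ and $u\in\real^m$, and of the weight in the cost
\[
\int_0^\infty \mat{x\\u}^\top\Pi\mat{x\\u}dt,\qquad \Pi=\mat{Q&S\\S^\top&R}=\Pi^\top .
\]
No sign condition is imposed on $\Pi$.

Polynomials and rational matrices have real coefficients. We write $F^\sim(s)=F^\top(-s)$, and $F$ is \emph{para-Hermitian} if $F=F^\sim$. The \emph{zero polynomial} $\zp F$ of a polynomial matrix is the monic product of its nonzero invariant factors. A polynomial matrix is \emph{right prime} if it has full column rank at every $s\in\complex$; it can then be completed to a unimodular matrix. The symbol $\doteq$ denotes equality up to a nonzero constant factor. The ring of proper rational functions is denoted by $\cO$, and the degree of a rational function is that of its numerator minus that of its denominator.

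Let $Z$ be para-Hermitian. For all but finitely many $\omega\in\real$, the Hermitian matrix $Z(i\omega)$ is defined and its rank is $\normrank Z$. For these $\omega$ let $\pi_Z(\omega)$ be the number of its positive eigenvalues. This function is even and piecewise constant. The \emph{jump polynomial} of $Z$ is
\[
\theta_Z(s)=\prod_{\omega>0}(s^2+\omega^2)^{j(\omega)},\qquad j(\omega)=|\pi_Z(\omega+)-\pi_Z(\omega-)| .
\]
If $Z=F^\sim Z_1F$ and $F$ has full row normal rank, then $\pi_Z=\pi_{Z_1}$ outside a finite set.

The \emph{Popov function} of $\Sigma$ is
\[
\Phi=\Psi^\sim\Pi\Psi,\qquad \Psi(s)=\mat{(sI-A)^{-1}B\\I_m}.
\]
Throughout the paper we set
\[
\rho=\normrank\Phi,\quad p=\max\pi_\Phi,\quad q=\max(\rho-\pi_\Phi),\quad \nu=\rho-\max\{p,q\},\quad\theta=\theta_\Phi .
\]
Thus $p+q\ge\rho$, with equality exactly when $\theta=1$, and
\begin{equation}\label{nu}
\nu=\min_\omega\,\min\{\pi_\Phi(\omega),\,\rho-\pi_\Phi(\omega)\}.
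\end{equation}

We use two standard facts of geometric control theory \cite{Morse,TSH}. Given a quadruple $(A,B,C,D)$, let $\cV^\star$ be its largest output-nulling subspace and $\cR^\star$ the largest reachability subspace in $\cV^\star$. The zero polynomial of the Rosenbrock pencil $\smat{A-sI&B\\C&D}$ is the characteristic polynomial of the closed-loop map induced on $\cV^\star/\cR^\star$ by any friend of $\cV^\star$. Moreover, $\cR^\star$ is spanned by the coefficients of $x(s)$, as $(x(s),u(s))$ ranges over the polynomial null vectors of this pencil.

\section{Generalized CARE, minimal and admissible matrices}

Let $M(s)=[\,A-sI\;\;B\,]$ and $E=[\,I_n\;\;0\,]$. The \emph{dissipation matrix} of $X=X^\top$ is
\begin{equation}\label{PiX}
\Pi_X=\mat{Q_X&S_X\\S_X^\top&R}=\mat{Q+A^\top X+XA&S+XB\\S^\top+B^\top X&R}=\Pi+E^\top XM+M^\sim XE .
\end{equation}
With $R^\dagger$ denoting the Moore--Penrose inverse, the CGCARE reads
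\begin{equation}\label{cgcare}
Q_X-S_XR^\dagger S_X^\top=0,\qquad \ker R\subseteq\ker S_X .
\end{equation}
Since $M\Psi=0$, we have $\Phi=\Psi^\sim\Pi_X\Psi$. Hence every $\Pi_X$ has at least $p$ positive and $q$ negative eigenvalues, and $\normrank(\Pi_X\Psi)\ge\rho$. We call a symmetric matrix $X$
\begin{itemize}
\item \emph{minimal} if $\rank\Pi_X=p+q$;
\item \emph{admissible} if $\normrank(\Pi_X\Psi)=\rho$.
\end{itemize}
We often write $\Pi_X=W^\top JW$, where $W$ has full row rank and $J$ is diagonal with entries $\pm1$. For minimal $X$ we take $J=\diag\{I_p,-I_q\}$.

\begin{lemma}\label{lemclass}
A symmetric $X$ solves (\ref{cgcare}) if and only if $\rank\Pi_X=\rank R$. In this case $X$ is minimal and $\rank\Pi_X=\rho$. Moreover, $X$ is admissible whenever $X$ is minimal, or $\Pi_X\ge0$, or $\rho=m$.
\end{lemma}
\begin{pf}
Let $G=I-R^\dagger R$. Taking the Schur complement of the invertible part of $R$ gives
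\[
\rank\Pi_X=\rank R+\rank\mat{Q_X-S_XR^\dagger S_X^\top&S_XG\\GS_X^\top&0},
\]
which proves the first claim. Since $\Phi(\infty)=R$, we have $\rank R\le\rho\le p+q\le\rank\Pi_X$, which proves the second.

Let $X$ be minimal. Choose $\omega$ such that $\pi_\Phi(\omega)=p$ and $W\Psi$ attains its normal rank at $i\omega$. The image of $W\Psi(i\omega)$ contains a $p$-dimensional subspace on which $J$ is positive definite, and $J$ is negative definite on the $J$-orthogonal complement of this subspace. Thus $J$ is nondegenerate on the image, whose dimension is therefore $\rank\Phi(i\omega)=\rho$. So $X$ is admissible. If $\Pi_X\ge0$, then $\Pi_X\Psi(i\omega)$ and $\Phi(i\omega)$ have the same kernel. The case $\rho=m$ is immediate.
\end{pf}

For symmetric $X$, consider the system $\dot x=Ax+Bu$ with output $\Pi_X\smat{x\\u}$, or equivalently $W\smat{x\\u}$. We denote its subspaces $\cV^\star$ and $\cR^\star$ by $\cV_X$ and $\cR_X$, and the map induced on $\cV_X/\cR_X$ by $\Gamma_X$. Its Rosenbrock pencil and zero polynomial are
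\[
P_X(s)=\mat{M(s)\\W},\qquad \chi_X(s)=\zp P_X=\det(sI-\Gamma_X).
\]

\section{The Hamiltonian system}

The Hamiltonian system of $\Sigma$ is
\begin{equation}\label{ham}
\dot x=Ax+Bu,\qquad \dot\lambda=-Qx-A^\top\lambda-Su,\qquad y=S^\top x+B^\top\lambda+Ru .
\end{equation}
Up to the sign of one block row, its Rosenbrock pencil in the variables $(\lambda,x,u)$ is the para-Hermitian pencil
\[
P(s)=\mat{0&M\\M^\sim&\Pi}=\mat{0&A-sI&B\\A^\top+sI&Q&S\\B^\top&S^\top&R}.
\]
We set $z=\zp P$. The roots of $z$ are the invariant zeros of (\ref{ham}), with their multiplicities. The leading $2n\times2n$ block of $P(i\omega)$ has $n$ positive and $n$ negative eigenvalues whenever it is invertible, and its Schur complement is $\Phi(i\omega)$. Therefore
\begin{equation}\label{inertia}
\normrank P=2n+\rho,\qquad \pi_P=n+\pi_\Phi,\qquad\theta_P=\theta .
\end{equation}

\begin{theorem}\label{th1}
Let $\Sigma$ be any Popov triple and let $X$ be admissible. Then:
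\begin{enumerate}
\item $\chi_X\chi_X^\sim\theta$ divides $z$. If $\rank\Pi_X=\rho$, then $\theta=1$ and $z\doteq\chi_X\chi_X^\sim$.
\item The null vectors of $P$ over $\real(s)$ are the vectors $\smat{XEw\\w}$ with $P_Xw=0$. Consequently, the subspace $\cR^\star$ of (\ref{ham}) is $\{(x,Xx):x\in\cR_X\}$, and both the left and the right minimal indices of $P$ are the right minimal indices of $P_X$.
\item A symmetric $Y$ is admissible if and only if $(Y-X)\cR_X=\{0\}$. In this case $\cR_Y=\cR_X$.
\end{enumerate}
\end{theorem}

The proof uses the first part of the next lemma. The second part, needed later, is the classical extraction of symmetric factors (see \cite{KS,RR}), stopped when only the jump polynomial is left.

\begin{lemma}\label{lemextract}
Let $Z$ be a para-Hermitian polynomial matrix.
\begin{enumerate}
\item $\zp Z\doteq\chi\chi^\sim\theta_Z$ for some monic $\chi$, which can be chosen with all its roots in the closed left half-plane.
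\item For every monic $\chi$ with $\zp Z\doteq\chi\chi^\sim\theta_Z$ there are polynomial matrices $F$ and $Z_1=Z_1^\sim$ such that $Z=F^\sim Z_1F$, $F$ has full row normal rank, $\zp F=\chi$ and $\det Z_1\doteq\theta_Z$.
\end{enumerate}
\end{lemma}
\begin{pf}
Complete a right prime basis of $\ker Z$ to a unimodular matrix. The corresponding congruence takes $Z$ to $\diag\{Z',0\}$ with $Z'$ nonsingular. We may thus assume that $Z$ is nonsingular, say of size $r$.

1) The nonzero eigenvalues of $Z(i\omega_0)$ keep their signs near $\omega_0$. Hence the multiplicity $\mu(\omega_0)$ of $i\omega_0$ as a root of $\det Z$ satisfies
\begin{equation}\label{jump}
j(\omega_0)\le\dim\ker Z(i\omega_0)\le\mu(\omega_0).
\end{equation}
The sign of $\det Z(i\omega)$ is $(-1)^{r-\pi_Z(\omega)}$, so $\mu(\omega_0)-j(\omega_0)$ is even. Thus $\det Z/\theta_Z$ is an even polynomial whose imaginary roots have even multiplicity. Assign to $\chi$ its roots in the open left half-plane and half of each imaginary root.

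2) Let $\varphi$ be a monic irreducible factor of $\chi$. We claim that there is a polynomial vector $v$, not divisible by $\varphi$, such that
\begin{equation}\label{v}
\varphi\mid Zv,\qquad \varphi\varphi^\sim\mid v^\sim Zv .
\end{equation}
If $\varphi$ and $\varphi^\sim$ are coprime, take a nonzero null vector of $Z$ over the field $\real[s]/(\varphi)$. The even polynomial $v^\sim Zv$ is divisible by $\varphi$, and hence by $\varphi^\sim$. If $\varphi=s$, take a real $v\neq0$ in $\ker Z(0)$. Then $v^\top Zv$ is even and vanishes at $0$.

Finally, let $\varphi=s^2+\omega_0^2$ with $\omega_0>0$. Let $\beta$ be the Hermitian form defined on $\ker Z(i\omega_0)$ by the derivative of $Z(i\omega)$ at $\omega_0$. The Schur complement of $Z(i\omega)$ on this kernel is $(\omega-\omega_0)\beta+O((\omega-\omega_0)^2)$. If $\beta$ were definite we would have $\mu(\omega_0)=j(\omega_0)$, contrary to $\varphi\mid\chi$. So there is $c\ne0$ in the kernel with $\beta(c,c)=0$. Choose a real polynomial vector $v$ with $v(i\omega_0)=c$. Then $Zv$ vanishes at $i\omega_0$ and $v^\sim Zv$ vanishes there at least twice. This proves the claim.

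By (\ref{v}), the form $a^\sim Zb$ has polynomial values on the module $\real[s]^r+\real[s]\,v/\varphi$. The quotient of this module by $\real[s]^r$ is $\real[s]/(\varphi)$, so it has a basis matrix $F_0^{-1}$ with $F_0$ polynomial and $\det F_0\doteq\varphi$. Hence $Z=F_0^\sim Z_0F_0$ with $Z_0$ polynomial and $\theta_{Z_0}=\theta_Z$. Repeat the argument with $Z_0$ and $\chi/\varphi$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th1}]
1) By (\ref{PiX}), the congruence with $\smat{I&XE\\0&I}$ takes $P$ to $\smat{0&M\\M^\sim&\Pi_X}$. Since $X$ is admissible, $\normrank P_X=n+\rho$. The Smith form gives
\begin{equation}\label{smith}
P_X=U\Delta V,\qquad U=\mat{U_1\\U_2},\qquad M=U_1\Delta V,\quad W=U_2\Delta V,
\end{equation}
where $U$ and $V^\top$ are right prime, $\Delta$ is square of size $n+\rho$, and $\det\Delta=\chi_X$. Then
\begin{equation}\label{Xi}
\mat{0&M\\M^\sim&\Pi_X}=\mat{I&0\\0&\Delta V}^\sim\Xi\mat{I&0\\0&\Delta V},\qquad \Xi=\mat{0&U_1\\U_1^\sim&U_2^\sim JU_2}.
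\end{equation}
The matrix $\Xi$ has size $2n+\rho$. By (\ref{inertia}) it is nonsingular and $\theta_\Xi=\theta$. Completing $V$ to a unimodular matrix, we obtain
\begin{equation}\label{zXi}
z\doteq\chi_X\chi_X^\sim\det\Xi ,
\end{equation}
and $\theta$ divides $\det\Xi$ by Lemma~\ref{lemextract}. If $\rank\Pi_X=\rho$, then $U$ is square and hence unimodular. Since
\[
\Xi=\mat{I&0\\0&U}^\sim\mat{0&I_n&0\\I_n&0&0\\0&0&J}\mat{I&0\\0&U},
\]
$\det\Xi$ is then a nonzero constant.

2) For symmetric $Y$ and $w\in\ker M$, (\ref{PiX}) gives
\begin{equation}\label{lift}
P\mat{YEw\\w}=\mat{0\\\Pi_Yw}.
\end{equation}
Thus $w\mapsto\smat{XEw\\w}$ embeds $\ker P_X$ in $\ker P$. Both spaces have dimension $m-\rho$, so the map is onto. It matches polynomial vectors with polynomial vectors of the same degree. This gives the assertions on $\cR^\star$ and on the right minimal indices, which equal the left ones because $P=P^\sim$.

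3) If $Y$ is admissible, part 2) applied to $X$ and $Y$ shows that $\ker P_Y=\ker P_X$ and that $YEw=XEw$ on this kernel. Taking coefficients gives $\cR_Y=\cR_X$ and $(Y-X)\cR_X=\{0\}$. Conversely, if $(Y-X)\cR_X=\{0\}$, then (\ref{lift}) gives $\ker P_X\subseteq\ker P_Y$. Hence $\normrank(\Pi_Y\Psi)\le\rho$.
\end{pf}

Theorems 3 and 5 of \cite{NF} are contained in the following special case.

\begin{corollary}
Let $\Pi$ be symmetric, let $X$ solve (\ref{cgcare}), and set $K_X=R^\dagger S_X^\top$ and $A_X=A-BK_X$. Then $\cR_X$ is the smallest $A_X$-invariant subspace containing $B\ker R$, the map $\Gamma_X$ is induced by $A_X$ on $\real^n/\cR_X$, and
\[
z(s)=\det(sI-\Gamma_X)\det(sI+\Gamma_X).
\]
The subspace $\cR_X$ and the restrictions of $X$ and $A_X$ to it are the same for all solutions. If $\Pi\ge0$, then $X\cR_X=\{0\}$.
\end{corollary}
\begin{pf}
We have $\Pi_X=[\,K_X\;\;I\,]^\top R\,[\,K_X\;\;I\,]$. Hence $\cV_X=\real^n$, with friend $-K_X$, and the descriptions of $\cR_X$ and $\Gamma_X$ follow. Now apply Lemma~\ref{lemclass} and Theorem~\ref{th1}, noting that $A_X-A_Y=BR^\dagger B^\top(Y-X)$ and that the zero matrix is admissible when $\Pi\ge0$.
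\end{pf}

\begin{example}
Let $\dot x=u$ with integrand $u^2-x^2$. Then $\Phi(s)=1+s^{-2}$, $\rho=p=q=1$ and $z=\theta=s^2+1$. The Riccati equation $X^2+1=0$ has no real solution, whereas every real $X$ is minimal, with $\chi_X=1$. Both Hamiltonian zeros come from the jump polynomial.
\end{example}

\section{Existence of minimal matrices with prescribed zeros}

By Lemma~\ref{lemextract} and (\ref{inertia}), every Popov triple has at least one \emph{splitting}
\begin{equation}\label{split}
z\doteq\chi\chi^\sim\theta,\qquad \chi\text{ real and monic}.
\end{equation}
We ask whether $\chi=\chi_X$ for a minimal $X$. This can fail even if $(A,B)$ is reachable and $R$ is invertible (Example~\ref{ex2}). The remedy is to add integrators at the input, as in the dynamic extension algorithm of \cite{DM}.

Let $T\in\real^{m\times m}$ be invertible. Introduce a scalar state $\xi$ and a new input $v\in\real^m$ by
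\[
u=T\,[\,\xi\;\;v_2\;\cdots\;v_m\,]^\top,\qquad \dot\xi=v_1 .
\]
Let $L$ be the matrix of the map $(x,\xi,v)\mapsto(x,u)$ and let $\Pi'=L^\top\Pi L$, so that the cost is unchanged. This defines a triple $\Sigma'$ with $n+1$ states. A \emph{prolongation of length} $\ell\ge0$ is the result of $\ell$ such steps, and its data are marked by a prime. For one step we have
\begin{equation}\label{Theta}
L\Psi'=\Psi\Theta,\qquad\Phi'=\Theta^\sim\Phi\Theta,\qquad \Theta(s)=T\diag\{s^{-1},1,\dots,1\}.
\end{equation}

Write the system in the reachability form
\[
A=\mat{A_r&A_{ru}\\0&A_u},\qquad B=\mat{B_r\\0},\qquad x=\mat{x_r\\x_u},
\]
with $(A_r,B_r)$ reachable. Partition $\Pi$ as $\smat{\Pi_r&\Pi_{ru}\\\Pi_{ru}^\top&\Pi_u}$ according to the variables $(x_r,u)$ and $x_u$. The subscript $r$ marks the data of $\Sigma_r=(A_r,B_r,\Pi_r)$. Let $d(s)=\det(sI-A_u)=\zp M$, and let $\kappa_1\ge\dots\ge\kappa_m\ge0$ be the controllability indices of $(A_r,B_r)$. We consider the condition
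\begin{equation}\label{H}
z\doteq z_r\,d\,d^\sim ,
\end{equation}
which says that the unreachable modes and their opposites are added in full to the Hamiltonian zeros of the reachable part.

\begin{theorem}\label{th2}
Let $\Sigma$ be any Popov triple.
\begin{enumerate}
\item If some prolongation of $\Sigma$ has an admissible matrix, then (\ref{H}) holds. In particular, (\ref{H}) holds if $\Pi\ge0$ or $\rho=m$.
\item Assume (\ref{H}), and let (\ref{split}) be a splitting in which $\chi\theta$ is coprime with $d^\sim$. Then some prolongation of length at most $\kappa_1+\dots+\kappa_\nu$ has a minimal matrix $X$ with $\chi_X=\chi$.
\end{enumerate}
If $(A,B)$ is reachable, the assumptions of part 2) hold for every $\Pi$ and every splitting.
\end{theorem}

We first establish four lemmas. We then treat reachable systems, and finally add the unreachable modes.

\begin{lemma}\label{leminv}
A prolongation does not change $\rho$, $p$, $q$, $\theta$, $d$, $z$ or $z_r$.
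\end{lemma}
\begin{pf}
Consider one step. The first four quantities are preserved by (\ref{Theta}). After the input change $T$, the pencil $M'$ is $M$ bordered by the row $-s\xi+v_1$ and by the column of $v_1$. The only nonzero entry of this column is a $1$ in the new row, and the same holds in $P'$ because the cost does not involve $v_1$. Elementary operations with this column, and with the corresponding row of $P'$, show that $M'$ is equivalent to $\diag\{M,1\}$ and $P'$ to $\diag\{P,I_2\}$. So $d$ and $z$ are preserved. In particular, the prolongation of $\Sigma_r$ is reachable. It is therefore the reachable part of $\Sigma'$, and $z_r$ is preserved as well.
\end{pf}

Let $(A,B)$ be reachable and let $N=\smat{N_x\\D}=\Psi D$ be a right prime polynomial basis of $\ker M$. We recall the following facts, which can be read from the Brunovsky form \cite{Kailath}. The rows of $N$ are a basis of the real space of polynomial rows $f$ with $fD^{-1}$ proper. The rows of $N_x$ are a basis of the space of those with $fD^{-1}$ strictly proper. One can choose $N$ so that
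\begin{equation}\label{colred}
D\diag\{s^{-\kappa_1},\dots,s^{-\kappa_m}\}\quad\text{is proper with a proper inverse.}
\end{equation}
The next lemma collects standard consequences. Its second part is the two-variable argument of \cite{WT}.

\begin{lemma}\label{lemmodel}
Let $(A,B)$ be reachable and let $Z=N^\sim\Pi N=D^\sim\Phi D$.
\begin{enumerate}
\item $z=\zp Z$. If $\Pi_X=W^\top JW$ as above, then $\chi_X=\zp(WN)$.
\item If $\Pi_1$ is symmetric and $N^\sim\Pi_1N=Z$, then $\Pi_1=\Pi_X$ for some symmetric $X$.
\item If (\ref{colred}) holds, every para-Hermitian polynomial matrix whose $(j,k)$ entry has degree at most $\kappa_j+\kappa_k$ equals $N^\sim\Pi_1N$ for some symmetric $\Pi_1$.
\end{enumerate}
\end{lemma}
\begin{pf}
1) Let $Y$ be a polynomial right inverse of $M$. Then $[\,Y\;\;N\,]$ is unimodular and $M[\,Y\;\;N\,]=[\,I\;\;0\,]$. Hence $P$ is equivalent to $\diag\{I_{2n},Z\}$, and $P_X$ to $\diag\{I_n,WN\}$.

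2) The matrix $N^\top(t)(\Pi_1-\Pi)N(s)$ vanishes for $t=-s$, so it equals $(t+s)\Upsilon(t,s)$ with $\Upsilon$ polynomial. For each $t$ the matrix $\Upsilon(t,s)D^{-1}(s)$ is strictly proper in $s$, and $\Upsilon^\top(t,s)=\Upsilon(s,t)$. Hence $\Upsilon(t,s)=N_x^\top(t)XN_x(s)$ for a unique, and thus symmetric, $X$. From $sN_x=AN_x+BD$ we get $(t+s)\Upsilon(t,s)=N^\top(t)(\Pi_X-\Pi)N(s)$. The rows of $N$ are independent over $\real$, so $\Pi_1=\Pi_X$.

3) For $0\le a\le\kappa_j$, the row with $s^a$ in position $j$ and zeros elsewhere is a combination of the rows of $N$. Each monomial of degree at most $\kappa_j+\kappa_k$ is a multiple of $(-s)^as^b$ with $a\le\kappa_j$ and $b\le\kappa_k$. This gives a real $\Pi_1$, which may be replaced by its symmetric part.
\end{pf}

\begin{lemma}\label{lemsub}
Let $(A,B)$ be reachable. For a prolongation with steps $\Theta_1,\dots,\Theta_\ell$, set $D'=\Theta_\ell^{-1}\cdots\Theta_1^{-1}D$. Then $N'=\Psi'D'$ is a right prime polynomial basis of $\ker M'$, and $(N')^\sim\Pi'N'=N^\sim\Pi N$. Every $\cO$-submodule of $D^{-1}\cO^m$ of real codimension $\ell$ equals $(D')^{-1}\cO^m$ for some prolongation of length $\ell$.
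\end{lemma}
\begin{pf}
For one step, $N'$ consists of $N_x$, the first row of $T^{-1}D$, and $D'$. It is polynomial and $LN'=N$, which proves the first assertions. The only simple $\cO$-module is $\cO/s^{-1}\cO=\real$, so a submodule of codimension $\ell$ is reached in $\ell$ steps of codimension one. A submodule of codimension one of $\cO^m$ has the form $\{y:c^\top y(\infty)=0\}$ with $c\neq0$ real. It equals $\Theta\cO^m$ if $c^\top$ is the first row of $T^{-1}$.
\end{pf}

The next lemma deals with the zeros that cannot be split off. It does not use integrators.

\begin{lemma}\label{lemcore}
If $R$ is invertible and $z=\theta$, then $\Sigma$ has a minimal matrix.
\end{lemma}
\begin{pf}
Here $\rho=m$. The Schur complement of $R$ in $P(s)$ is $H+s\Omega$, where $H$ is real symmetric and $\Omega=\smat{0&-I\\I&0}$. For symmetric $X$,
\[
\mat{X\\I}^\top H\mat{X\\I}=Q_X-S_XR^{-1}S_X^\top .
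\]
The subspaces $\{\lambda=Xx\}$ with $X$ symmetric are the Lagrangian subspaces for $\Omega$ that meet $\{x=0\}$ trivially. We must find one on which $H$ has rank at most $p+q-\rho$.

\emph{Normal form.} The pencil $H+s\Omega$ has jump polynomial $\theta$, and its determinant is $\theta$ up to a constant. So equality holds in (\ref{jump}), and $\Omega^{-1}H$ is diagonalizable with nonzero imaginary eigenvalues. By the normal form for such matrices \cite{Williamson}, there are real symplectic coordinates $(\alpha_k,\beta_k)$ in which $H$ is the form
\[
\sum_{k=1}^n a_k(\alpha_k^2+\beta_k^2),\qquad |a_1|\ge\dots\ge|a_n|>0 .
\]
The $k$th block of $H+i\omega\Omega$ has eigenvalues $a_k\pm\omega$. For $\omega>0$, the function $\pi_\Phi(\omega)$ therefore differs by a constant from $\sum_{|a_k|>\omega}\sign a_k$. Since the multiplicity of each root equals the jump there, numbers $a_k$ of equal modulus have equal sign. It follows that the partial sums $\sigma_k=\sum_{j\le k}\sign a_j$, for $0\le k\le n$, range over the integers of an interval of length $\max\pi_\Phi-\min\pi_\Phi=p+q-\rho$.

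Group the indices $k$ according to the unordered pair $\{\sigma_{k-1},\sigma_k\}$. There are $p+q-\rho$ groups. Within a group the signs of the $a_k$ alternate, and so their moduli strictly decrease.

\emph{One group.} Renumber a group as $a_1,\dots,a_t$, and let $\Lambda=\diag\{a_1,\dots,a_t\}$ and $\varepsilon=\sign a_1$. We use the partial fraction expansion familiar from the converse of the interlacing theorem,
\[
\prod_{j=1}^t\frac{s-a_j}{s+a_j}=1-\sum_{j=1}^t\frac{\gamma_j}{s+a_j},\qquad \gamma_j=2a_j\prod_{l\ne j}\frac{a_j+a_l}{a_j-a_l}.
\]
The factor with index $l$ is negative exactly when $l<j$, so every $\gamma_j$ has sign $\varepsilon$. Let $w_j=|\gamma_j|^{1/2}$, and let $C$ be the symmetric matrix with entries $w_jw_k/(a_j+a_k)$. Then $\Lambda C+C\Lambda=ww^\top$. Setting $s=a_k$ in the expansion gives $Cw=\varepsilon w$. Hence
\[
\Lambda C^2-C^2\Lambda=ww^\top C-Cww^\top=0,
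\]
so $C^2$ is diagonal. As $C^2w=w$ and no $w_j$ vanishes, $C^2=I$. On the Lagrangian subspace $\{\beta=C\alpha\}$ of this group, $H$ has the matrix $\Lambda+C\Lambda C=(\Lambda C+C\Lambda)C=\varepsilon ww^\top$, of rank one.

\emph{Transversality.} The direct sum over the groups is a Lagrangian subspace on which $H$ has rank $p+q-\rho$. Identify $\real^{2n}$ with $\complex^n$ through $\alpha+i\beta$. Then this subspace is $U_a\real^n$ and $\{x=0\}$ is $U_b\real^n$, with $U_a$ and $U_b$ unitary. Multiplication by $e^{i\tau}$ preserves both $\Omega$ and $H$. The subspace $e^{i\tau}U_a\real^n$ meets $U_b\real^n$ nontrivially only if
\[
\det\big(e^{2i\tau}U_b^*U_a-\overline{U_b^*U_a}\big)=0 .
\]
This excludes at most $n$ values of $e^{2i\tau}$, and any other value gives the required subspace.
\end{pf}

\begin{proposition}\label{propreach}
Part 2) of Theorem~\ref{th2} holds if $(A,B)$ is reachable.
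\end{proposition}
\begin{pf}
Choose $N$ satisfying (\ref{colred}) and let $Z=N^\sim\Pi N$. By Lemmas~\ref{lemextract} and~\ref{lemmodel},
\[
Z=F^\sim Z_1F,\qquad \zp F=\chi,\qquad\det Z_1\doteq\theta,
\]
where $F$ is $\rho\times m$ of normal rank $\rho$. Let $h(v,w)=v^\sim Z_1w$ on $\real(s)^\rho$. A \emph{lattice} is a finitely generated $\cO$-submodule that spans $\real(s)^\rho$. It is free of rank $\rho$. We call it \emph{self-dual} if the Gram matrix of $h$ in one of its bases is proper with a proper inverse. Steps 1 and 2 adapt the lattice method used for Harder's theorem on forms over polynomial rings, see \cite{Scharlau}.

\emph{Step 1: a self-dual lattice.} Since $\Phi$ is proper, $h$ has proper values on the lattice $FD^{-1}\cO^m$. Suppose that the Gram matrix of a basis is singular at infinity. Take a nonzero real null vector of its value there, and let $v$ be the corresponding combination of basis vectors. Then $h(v,\cdot)$ is strictly proper on the lattice. Being even, $h(v,v)$ has degree at most $-2$. So $h$ remains proper when $sv$ is adjoined, and the degree of the Gram determinant increases by $2$. This degree is never positive, so after finitely many steps we reach a self-dual lattice $\cL\supseteq FD^{-1}\cO^m$.

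\emph{Step 2: its indices.} Column reduction \cite{Kailath} of the inverse of a basis matrix of $\cL$ gives a basis $e_1,\dots,e_\rho$ of $\real[s]^\rho$ and integers
\[
b_1\ge\dots\ge b_k>0\ge b_{k+1}\ge\dots\ge b_\rho
\]
such that the vectors $f_j=s^{b_j}e_j$ form a basis of $\cL$. For $j,l\le k$, the polynomial $h(e_j,e_l)$ has degree at most $-b_j-b_l<0$, so it vanishes. Thus $e_1(i\omega),\dots,e_k(i\omega)$ span a $k$-dimensional neutral subspace for $Z_1(i\omega)$, and (\ref{nu}) gives $k\le\nu$.

Let $F_l$ be the $l$th column of $F$. By (\ref{colred}), $s^{-\kappa_l}F_l\in\cL$. The $k\times m$ polynomial matrix with entries $h(e_j,F_l)$ has normal rank $k$, and its $(j,l)$ entry has degree at most $\kappa_l-b_j$. A nonzero minor of order $k$ has nonnegative degree. Therefore
\begin{equation}\label{bound}
b_1+\dots+b_k\le\kappa_1+\dots+\kappa_k\le\kappa_1+\dots+\kappa_\nu .
\end{equation}

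\emph{Step 3: removing the positive indices.} In this step $j,l\le k$. By self-duality there are $\bar g_l\in\cL$ with $h(f_j,\bar g_l)=\delta_{jl}$. The vectors $g_l=\bar g_l-\frac12\sum_jf_j\,h(\bar g_j,\bar g_l)$ satisfy $h(f_j,g_l)=\delta_{jl}$ and $h(g_j,g_l)=0$. Hence
\[
\cL=\bigoplus_j(\cO f_j\oplus\cO g_j)\oplus\cL_1,
\]
where $\cL_1$ consists of the vectors of $\cL$ orthogonal to all $f_j$ and $g_j$. Define
\[
\widehat\cL=\bigoplus_j(\cO e_j\oplus\cO s^{b_j}g_j)\oplus\cL_1 .
\]
This lattice is self-dual because $h(e_j,s^{b_j}g_j)=\pm1$. The real codimension of $\cL\cap\widehat\cL$ in $\cL$ is $b_1+\dots+b_k$.

We claim that $\real[s]^\rho\cap s^{-1}\widehat\cL=\{0\}$. If $v$ is in this intersection, then $h(e_j,v)$ is both polynomial and strictly proper, so it is zero. Thus $v$ has no components along the $g_j$, and $v\in s^{-1}\cL$. The coordinates of $v$ along $e_{k+1},\dots,e_\rho$ are then polynomials of negative degree. So $v=\sum_{j\le k}c_je_j$ with $c_j$ polynomial. Since $v\in s^{-1}\widehat\cL$, the $c_j$ are strictly proper, and $v=0$.

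Apply column reduction to $\widehat\cL$. By the claim, none of its indices is positive. Hence
\[
\widehat\cL=U_0D_0^{-1}\cO^\rho,\qquad D_0=\diag\{s^{n_1},\dots,s^{n_\rho}\},\quad n_1\ge\dots\ge n_\rho\ge0,
\]
with $U_0$ unimodular.

\emph{Step 4: a factor with $p+q$ rows.} Let $Z_0=U_0^\sim Z_1U_0$. By self-duality, $\Phi_0=(D_0^{-1})^\sim Z_0D_0^{-1}$ is proper with a proper inverse. Take the Brunovsky pair with controllability indices $n_1,\dots,n_\rho$, and its kernel basis $N_0$ with lower block $D_0$. By Lemma~\ref{lemmodel}, $Z_0=N_0^\sim\Pi_0N_0$ for a symmetric $\Pi_0$. The resulting triple has Popov function $\Phi_0$, and thus the same $p,q,\theta$ as $\Sigma$. Its input weight $\Phi_0(\infty)$ is invertible, and its Hamiltonian zero polynomial is $\zp Z_0=\theta$. By Lemma~\ref{lemcore} it has a dissipation matrix $W_0^\top JW_0$ with $J=\diag\{I_p,-I_q\}$. The polynomial matrix
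\[
\widehat W=W_0N_0U_0^{-1}F
\]
satisfies $\widehat W^\sim J\widehat W=Z$. Since $N_0D_0^{-1}$ is proper, $\widehat Wy$ is proper whenever $Fy\in\widehat\cL$.

\emph{Step 5: the prolongation.} The module $\{y\in D^{-1}\cO^m:Fy\in\widehat\cL\}$ is the kernel of the map $D^{-1}\cO^m\to\cL/(\cL\cap\widehat\cL)$ induced by $F$. By (\ref{bound}), its codimension $\ell$ is at most $\kappa_1+\dots+\kappa_\nu$. By Lemma~\ref{lemsub}, it equals $(D')^{-1}\cO^m$ for a prolongation of length $\ell$. Then $\widehat W(D')^{-1}$ is proper, so $\widehat W=WN'$ with $W$ constant. Lemma~\ref{lemmodel} gives a symmetric $X$ with $\Pi'_X=W^\top JW$. Since $\rank\Pi'_X\ge p+q$, the matrix $W$ has full row rank and $X$ is minimal.

Finally, $\widehat W$ has normal rank $\rho$, and each of its minors of order $\rho$ is a multiple of one of $F$. Hence $\chi$ divides $\zp\widehat W=\chi_X$. By Theorem~\ref{th1} and Lemma~\ref{leminv}, $\chi_X\chi_X^\sim\theta$ divides $z\doteq\chi\chi^\sim\theta$. Thus $\chi_X=\chi$.
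\end{pf}

We now turn to the unreachable modes. For a polynomial matrix $G(s)=\sum_kG_ks^k$ and a constant matrix $Y$ of suitable size, let
\[
G\circ Y=\sum_kG_kYA_u^k .
\]
This is the remainder of $G(s)Y$ on right division by $sI-A_u$, and $(G\bar G)\circ Y=G\circ(\bar G\circ Y)$. If $G$ is square and $\det G$ is coprime with $d$, the adjugate formula shows that $Y\mapsto G\circ Y$ is bijective.

\begin{lemma}\label{lemH}
Let $\widehat K$ be a right prime polynomial basis of $\ker P_r$, and let $C=\smat{A_{ru}\\\Pi_{ru}}$. Then (\ref{H}) holds if and only if $\widehat K^\sim\circ C=0$.
\end{lemma}
\begin{pf}
In the variables $\lambda_u$, $(\lambda_r,x_r,u)$, $x_u$ we have
\[
P=\mat{0&0&A_u-sI\\0&P_r&C\\A_u^\top+sI&C^\top&\Pi_u}.
\]
A unimodular completion of $\widehat K$ takes $P_r$ by congruence to $\diag\{\bar P,0\}$, with $\det\bar P\doteq z_r$. After reordering, $P$ becomes
\[
\mat{0&0&G\\0&\bar P&\star\\G^\sim&\star&\star},\qquad G=\mat{A_u-sI\\\widehat K^\sim C}.
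\]
Unimodular row operations reduce $G$ to $\smat{G_0\\0}$, where $G_0$ is a greatest common right divisor of the two blocks of $G$. Hence $z\doteq z_r\det G_0\det G_0^\sim$. So (\ref{H}) holds if and only if $\det G_0\doteq d$, that is, if and only if $A_u-sI$ is a right divisor of $\widehat K^\sim C$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th2}]
1) By Lemma~\ref{leminv} we may assume that $\Sigma$ itself has an admissible $X$. Replacing $\Pi$ by $\Pi_X$ changes $P$ and $P_r$ by constant congruences, so we may also assume $X=0$. The rows of $\Pi\Psi$ are those of $\Pi_r\Psi_r$ and $\Pi_{ru}^\top\Psi_r$, and $\Phi_r=\Phi$. Hence the zero matrix is admissible for $\Sigma_r$, and $\Pi_r\Psi_r$ and $\Pi\Psi$ have the same kernel. By Theorem~\ref{th1}, $\widehat K=\smat{0\\K}$ with $M_rK=0$ and $\Pi_rK=0$. The equality of the kernels gives $\Pi_{ru}^\top K=0$. Thus $\widehat K^\sim C=0$, and Lemma~\ref{lemH} gives (\ref{H}). The cases $\Pi\ge0$ and $\rho=m$ follow from Lemma~\ref{lemclass}.

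2) The polynomial $d$ divides $\chi\chi^\sim\theta$ and is coprime with $\chi^\sim\theta$. Hence $\chi=d\chi_r$ with $z_r\doteq\chi_r\chi_r^\sim\theta$, and $d$ is coprime with each of $d^\sim$, $\chi_r^\sim$ and $\theta$. Apply Proposition~\ref{propreach} to $\Sigma_r$ and $\chi_r$, perform the same prolongation on $\Sigma$, and drop the primes. We obtain a minimal matrix $X_r$ of $\Sigma_r$, with dissipation matrix $W_r^\top JW_r$ and zero polynomial $\chi_r$. We extend it to $X=\smat{X_r&X_{ru}\\X_{ru}^\top&X_u}$.

Let $C_0=\Pi_{ru}+E_r^\top X_rA_{ru}$. In the variables $(x_r,u)$ and $x_u$, the equation $\Pi_X=[\,W_r\;\;W_u\,]^\top J\,[\,W_r\;\;W_u\,]$ is equivalent to
\begin{align}
C_0+M_r^\sim\circ X_{ru}&=W_r^\top JW_u,\label{off}\\
\Pi_u+A_{ru}^\top X_{ru}+X_{ru}^\top A_{ru}+A_u^\top X_u+X_uA_u&=W_u^\top JW_u.\label{lyap}
\end{align}
Let $U,\Delta,V,\Xi$ be given by (\ref{smith}) and (\ref{Xi}) for $\Sigma_r$ and $X_r$. Then $\det\Delta=\chi_r$, and $\det\Xi\doteq\theta$ by (\ref{zXi}).

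Complete $V$ by further rows to a unimodular $\bar V$, and let $K$ consist of the last $m-\rho$ columns of $\bar V^{-1}$. By Theorem~\ref{th1} we may take $\widehat K=\smat{X_rE_rK\\K}$ in Lemma~\ref{lemH}, which gives $K^\sim\circ C_0=0$. So the last $m-\rho$ rows of $(\bar V^{-1})^\sim\circ C_0$ vanish, and $C_0=V^\sim\circ\bar C$ for some $\bar C$. Since $\det\Delta^\sim$ is coprime with $d$, we can write $C_0=(\Delta V)^\sim\circ C_1$.

Since $\det\Xi$ is coprime with $d$, there are $X_{ru}$ and $Y$ such that
\[
\Xi\circ\mat{-X_{ru}\\Y}=\mat{A_{ru}\\C_1}.
\]
With $W_u=U_2\circ Y$, this reads
\[
U_1\circ Y=A_{ru},\qquad -U_1^\sim\circ X_{ru}+U_2^\sim\circ(JW_u)=C_1 .
\]
Applying $(\Delta V)^\sim\circ$ to the second equation gives (\ref{off}). As $d$ and $d^\sim$ are coprime, the Lyapunov equation (\ref{lyap}) has a symmetric solution $X_u$. The resulting $X$ is minimal.

It remains to compute $\chi_X$. The matrix $\smat{A_{ru}\\W_u}=U\circ Y$ differs from $U(s)Y$ by a polynomial left multiple of $A_u-sI$. Unimodular row operations and a reordering therefore take $P_X$ to
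\[
\mat{U\Delta V&UY\\0&A_u-sI}=\mat{U&0\\0&I}\mat{\Delta&Y\\0&A_u-sI}\mat{V&0\\0&I}.
\]
Since $U$ and $V^\top$ are right prime, $\chi_X=\chi_rd=\chi$.
\end{pf}

\begin{remark}
By (\ref{nu}), $\nu=0$ as soon as $\Phi(i\omega)$ is semidefinite of rank $\rho$ at one frequency. In this case Theorem~\ref{th2} applies to $\Sigma$ itself, however the inertia of $\Phi$ varies elsewhere. This includes every reachable triple with $R>0$.
\end{remark}

\section{Optimality of the number of integrators}

Every Popov function satisfies
\begin{equation}\label{feas}
\max\{p,q\}\le\rho\le\min\{m,p+q\}.
\end{equation}
We show that the bound of Theorem~\ref{th2} is attained for all such values, even if no requirement is placed on $\chi_X$.

\begin{theorem}\label{th3}
Let $(A,B)$ be reachable with $\rank B=m$, and let $\rho,p,q$ be nonnegative integers satisfying (\ref{feas}). There is a weight $\Pi$ with these values of $\rho,p,q$ such that no prolongation of length less than $\kappa_1+\dots+\kappa_\nu$ has a minimal matrix.
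\end{theorem}
\begin{pf}
Changing the sign of $\Pi$ exchanges $p$ and $q$, so let $p\ge q$. Then $\nu=\rho-p$ and $2\nu\le\nu+q\le\rho$. We may assume $\nu\ge1$. Choose $N$ satisfying (\ref{colred}), and let
\[
\Lambda=\diag\{s^{\kappa_1+\kappa_{\nu+1}},\dots,s^{\kappa_\nu+\kappa_{2\nu}}\},
\]
\[
Z=\diag\left\{\mat{I_\nu&\Lambda\\\Lambda^\sim&0},\ (1+s^2)I_{q-\nu},\ I_{p-q},\ 0_{m-\rho}\right\}.
\]
Since $\rank B=m$, all $\kappa_j$ are positive. By Lemma~\ref{lemmodel}, $Z=N^\sim\Pi N$ for some $\Pi$. For $\omega\ne0$ the first block of $Z(i\omega)$ has $\nu$ eigenvalues of each sign. So $Z(i\omega)$ has $p$ positive and $\nu$ negative eigenvalues for $0<|\omega|<1$, and it has $\rho-q$ positive and $q$ negative eigenvalues for $|\omega|>1$. Thus $\Pi$ has the prescribed $\rho,p,q$.

Suppose that a prolongation of length $\ell$ has a dissipation matrix $W^\top JW$ with $J=\diag\{I_p,-I_q\}$. By Lemma~\ref{lemsub}, $\widehat W=WN'$ is polynomial, $\widehat W^\sim J\widehat W=Z$, and
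\begin{equation}\label{minors}
\widehat W\diag\{s^{-\kappa_j}\}=(W\Psi')\;\Theta_\ell^{-1}\cdots\Theta_1^{-1}\;\big(D\diag\{s^{-\kappa_j}\}\big).
\end{equation}
The outer factors are proper, and every minor of each $\Theta_j^{-1}$ has degree at most one. By the Cauchy--Binet formula, every minor of (\ref{minors}) has degree at most $\ell$.

Let $W_a$, $W_b$ and $W_c$ consist of the first $\nu$, the next $\nu$ and the next $\rho-2\nu$ columns of $\widehat W$. Let $W_+=[\,W_a\;\;W_c\,]$ and $Y=W_b\Lambda^{-1}-W_a$. From $\widehat W^\sim J\widehat W=Z$ we obtain
\[
W_+^\top(0)JW_+(0)=I_p,\qquad W_+^\sim JY=0,\qquad Y^\sim JY=-I_\nu .
\]
Suppose that a column of $Y$ has a pole at $0$, with leading Laurent coefficient $c\ne0$. The last two identities give $W_+^\top(0)Jc=0$ and $c^\top Jc=0$. But by the first identity, $J$ is negative definite on the kernel of $W_+^\top(0)J$. This is a contradiction, so $Y$ is polynomial.

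Now $W_b=(Y+W_a)\Lambda$, and $W_b$ has normal rank $\nu$ because $W_a^\sim JW_b=\Lambda$. Hence $W_b$ has a nonzero minor of order $\nu$ divisible by $\det\Lambda$. The corresponding minor of (\ref{minors}) has degree at least
\[
\deg\det\Lambda-(\kappa_{\nu+1}+\dots+\kappa_{2\nu})=\kappa_1+\dots+\kappa_\nu .
\]
Therefore $\ell\ge\kappa_1+\dots+\kappa_\nu$.
\end{pf}

\begin{example}\label{ex2}
Let $\dot x_1=u_1$ and $\dot x_2=u_2$, with integrand $x_1^2-2u_1u_2$. With $D=sI$ we find $Z=\smat{1&s^2\\s^2&0}$. Hence $z=s^4$, $\theta=1$, $\rho=2$ and $p=q=\nu=\kappa_1=1$. Since $R$ is invertible, the minimal matrices are the solutions of the Riccati equation. For $X=\smat{a&b\\b&c}$ this equation reads
\[
1+2ab=0,\qquad ac+b^2=0,\qquad bc=0,
\]
and it has no solution. Add one integrator, $u_2=\xi$ and $\dot\xi=v$, and let $X$ be the matrix of the quadratic form $2x_1\xi$. Then $\Pi'_X$ is the matrix of the form $x_1(x_1+2v)$, which has rank two. The output-nulling motions are given by $x_1=u_1=v=0$, $\dot x_2=\xi$ and $\dot\xi=0$. Thus $\chi_X=s^2$ and $z=\chi_X\chi_X^\sim$.
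\end{example}

\section{Stabilization}

For stabilizable systems the coprimeness assumption of Theorem~\ref{th2} can always be met, and (\ref{H}) becomes necessary and sufficient.

\begin{corollary}
Let $(A,B)$ be stabilizable. The following are equivalent:
\begin{enumerate}
\item condition (\ref{H}) holds;
\item some prolongation has a minimal matrix;
\item some prolongation of length at most $\kappa_1+\dots+\kappa_\nu$ has a minimal $X$ such that $z\doteq\chi_X\chi_X^\sim\theta$ and $\sigma(\Gamma_X)$ lies in the closed left half-plane.
\end{enumerate}
If these hold and $z$ has no imaginary roots, then $\rank\Pi'_X=\rho$, and some friend of $\cV_X$ stabilizes the prolonged system. From every $x_0\in\cV_X$ the closed-loop trajectory has cost $x_0^\top Xx_0$ and, with $\lambda=Xx$, solves the Hamiltonian system of the prolongation with $y=0$.
\end{corollary}
\begin{pf}
Choose the splitting in which the roots of $\chi$ lie in the closed left half-plane. The roots of $d^\sim$ lie in the open right half-plane, so the equivalences follow from Theorem~\ref{th2} and Lemma~\ref{lemclass}.

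If $z$ has no imaginary roots, then $\theta=1$, so $p+q=\rho$, and $\Gamma_X$ is stable. The spectrum on $\cR_X$ can be assigned by a friend of $\cV_X$. Independently of this, the map induced on the quotient by $\cV_X$ can be stabilized, because the prolonged pair is stabilizable \cite{TSH}. Along the closed-loop trajectories in $\cV_X$ the output defined by $\Pi'_X$ vanishes. By (\ref{PiX}), this is the Hamiltonian system with $\lambda=Xx$ and $y=0$, and the integrand of the cost equals $-\frac{d}{dt}(x^\top Xx)$.
\end{pf}

\begin{example}
Stabilizability does not imply (\ref{H}). Let $n=m=1$, $A=-1$, $B=Q=R=0$ and $S=1$. Then $d=s+1$. The pencil $P$ has normal rank two and a constant nonzero minor of order two, so $z=1$. Hence no prolongation has a minimal matrix.
\end{example}

\section*{Concluding remarks and future directions}

The description (\ref{old}) of the Hamiltonian zeros is a special case of a divisibility relation that holds for all symmetric weights and all admissible matrices. For reachable systems, every splitting of the zeros is produced by a minimal matrix of a prolongation of length at most $\kappa_1+\dots+\kappa_\nu$, and when $B$ is injective this length is needed for some weights. For unreachable systems we have treated only the splittings in which $\chi\theta$ is coprime with $d^\sim$. It would be of interest to know whether the same bound holds for the other splittings whenever they can be produced at all.

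\end{document}
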